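# Implicit Multifunction Theorems in Banach Spaces by a Single Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the implicit multifunction theorem of Yang and Xu, which derives local metric regularity from a Clarke coderivative condition. Their condition contains a limit, and the statement needs a correction. With the limit taken pointwise, as printed, we prove the theorem for finite-dimensional range spaces and show that it fails for every infinite-dimensional one. With the limit taken locally uniformly, which is less than the original argument needs, we prove it in all Banach spaces with the original constants. The proof uses completeness and one separation of a box from a convex cone, and no subdifferential calculus.

## 1. Introduction

Consider Banach spaces $X,Y$, a topological space $P$ of parameters, and a multifunction $F:X\times P\rightrightarrows Y$ with $0\in F(x_0,p_0)$. Solving the inclusion $0\in F(x,p)$ for $x$ gives the implicit multifunction
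$$G(p):=\{x\in X\mid 0\in F(x,p)\}.\tag{1}$$
It is *locally metrically regular* around $(x_0,p_0)$ with modulus $\kappa$ if $\operatorname{dist}(x,G(p))\le\kappa\operatorname{dist}(0,F(x,p))$ whenever $(x,p)$ is near $(x_0,p_0)$ and the right-hand side is small.

Estimates of this kind go back to Robinson [1]. Coderivative criteria were obtained by Ledyaev and Zhu [2] in smooth spaces, and by Huy and Yao [3] and Nghia [4] in Asplund spaces. Ngai, Tron and Théra [5] treated complete metric spaces. In general Banach spaces, the Clarke coderivative was used by Zheng and Ng [6] for metric subregularity and by Huy, Kim and Ninh [7] for implicit multifunctions. Yang and Xu [8, Theorem 3] weakened the condition of [7] and shortened the proof. Cuong and Kruger [9] later arranged such arguments into a five-step scheme. Both [8] and [9] rely on Ekeland's principle followed by a subdifferential sum rule.

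This paper gives a simpler proof of [8, Theorem 3]. At an Ekeland point of the graph, one open box misses both the graph and its Clarke tangent cone. This observation replaces the sum rule and the estimates that follow it.

Read literally, the theorem is false in infinite dimensions. We prove the printed statement for exactly those spaces $Y$ for which it is true, namely the finite-dimensional ones. For arbitrary $Y$ we prove its full conclusion under a locally uniform version of the hypothesis. This covers every case that the argument of [8] establishes.

Section 2 fixes notation and proves two lemmas. Section 3 contains the theorem, the counterexample and some consequences.

## 2. Preliminaries

All Banach spaces are real, $B(x,r)$ is a closed ball, and $\inf\emptyset=+\infty$. A multifunction is *closed* if its graph is closed.

Let $A$ be a closed set and $a\in A$. A vector $h$ belongs to the Clarke tangent cone $T_c(a;A)$ if, whenever $a_k\to a$ in $A$ and $t_k\downarrow0$, there are $h_k\to h$ with $a_k+t_kh_k\in A$. This cone is convex [10]: to add a second tangent vector, apply its definition at the points $a_k+t_kh_k$. The normal cone $N_c(a;A)$ consists of the continuous linear functionals that are nonpositive on $T_c(a;A)$. For a closed $\Phi:X\rightrightarrows Y$ and $\delta>0$, put
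$$
\begin{aligned}
D_c^*\Phi(x,y)(y^*)&:=\{x^*\in X^*\mid (x^*,-y^*)\in N_c((x,y);\operatorname{gph}\Phi)\},\\
\Pi_\delta(0;\Phi(x))&:=\{y\in\Phi(x)\mid \|y\|\le\operatorname{dist}(0,\Phi(x))+\delta\},\\
J_\delta(y)&:=\{y^*\in Y^*\mid \|y^*\|=1,\ \|y\|-\langle y^*,y\rangle\le\delta\}.
\end{aligned}
$$

The main proof quotes only the Hahn–Banach theorem, in this form: *if a nonempty open convex set misses a convex cone containing $0$, then some continuous linear functional is positive on the set and nonpositive on the cone.*

The first lemma is a weak form of Ekeland's principle. We include the usual iterative proof (cf. [11]).

**Lemma 1.** *Let $A$ be a closed subset of a Banach space $(Z,|\cdot|)$, let $f:A\to[0,\infty)$ be continuous, and let $a\in A$. Then some $z\in A$ satisfies*
$$|z-a|\le f(a)-f(z),\qquad f(z)\le f(w)+|w-z|\quad\forall w\in A.$$

*Proof.* Starting from $a_0=a$, choose $a_{k+1}$ to minimize $f$ within $2^{-k}$ on
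$$S_k:=\{w\in A\mid |w-a_k|\le f(a_k)-f(w)\}.$$
By telescoping, $(a_k)$ converges to some $z\in A$ satisfying the first inequality. If $w\in A$ and $f(w)+|w-z|<f(z)$, then $w\in S_k$ for all large $k$. Hence $f(z)=\lim f(a_{k+1})\le f(w)$, a contradiction. ∎

The second lemma is the separation step.

**Lemma 2.** *Let $\Phi:X\rightrightarrows Y$ be closed, $t>0$ and $0<\eta<1/2$. Suppose that $0\ne v\in\Phi(u)$ and*
$$\|v\|\le\|y\|+\max\{t\|x-u\|,\eta\|y-v\|\}\qquad\forall(x,y)\in\operatorname{gph}\Phi.\tag{2}$$
*Put $\delta:=2\eta\|v\|$. Then $v\in\Pi_\delta(0;\Phi(u))$, and there are $y^*\in J_\delta(v)$ and $x^*\in D_c^*\Phi(u,v)(y^*)$ with $\|x^*\|\le t$.*

*Proof.* Write $z=(u,v)$ and $T=T_c(z;\operatorname{gph}\Phi)$. Let $g(x,y)$ be the right side of (2) minus the left side. Then $g$ is convex and continuous, $g(z)=0$, and $g\ge0$ on $\operatorname{gph}\Phi$. Also $g\ge0$ on $z+T$. Indeed, for $h\in T$ there are $h_k\to h$ with $z+h_k/k\in\operatorname{gph}\Phi$, so
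$$0\le k\,g(z+h_k/k)\le g(z+h_k)\to g(z+h).$$

On the other hand, $g<0$ on the open box
$$C:=\{(x,y)\mid t\|x-u\|<\delta,\ \|y\|<\|v\|-\delta\},$$
because $\eta\|y-v\|<2\eta\|v\|=\delta$ there. Note that $(u,0)\in C$.

Since $C$ misses the graph, $\operatorname{dist}(0,\Phi(u))\ge\|v\|-\delta$. This is the first assertion.

Since $C-z$ misses $T$, separation gives $(x^*,-y^*)\in N_c(z;\operatorname{gph}\Phi)$ with
$$\langle x^*,x-u\rangle+\langle y^*,v-y\rangle>0\qquad\forall(x,y)\in C.$$
Evaluating at $(u,0)$ shows that $y^*\neq0$, so we may scale to $\|y^*\|=1$. Taking the infimum over $C$ yields
$$\frac{\delta}{t}\|x^*\|+\bigl(\|v\|-\langle y^*,v\rangle\bigr)\le\delta.\tag{3}$$
Both terms on the left are nonnegative, so $\|x^*\|\le t$ and $y^*\in J_\delta(v)$. ∎

## 3. Implicit Multifunction Theorems

Write $F_p:=F(\cdot,p)$. For a given $r>0$, put $\Omega_p:=B(x_0,r)\setminus G(p)$ and
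$$m_p(x,\delta):=\inf\{\|x^*\|\mid x^*\in D_c^*F_p(x,y)(y^*),\ y\in\Pi_\delta(0;F_p(x))\cap B(0,r),\ y^*\in J_\delta(y)\}.$$
This quantity is nonincreasing in $\delta$. Since $P$ need not be metric, we write $W$ for the neighborhood of $p_0$ that is denoted by $B(p_0,r)$ in [8].

**Theorem 3.** *Let $X,Y$ be Banach spaces, $P$ a topological space, $F:X\times P\rightrightarrows Y$ a multifunction with $0\in F(x_0,p_0)$, and $G$ as in (1). Let $r,\sigma>0$ and let $W$ be a neighborhood of $p_0$. Assume that*

(i) *$F_p$ is closed for each $p\in W$.*

*Assume also one of the following two conditions:*

(ii) *$\dim Y<\infty$ and*
$$\sigma\le\lim_{\delta\downarrow0}m_p(x,\delta)\qquad\forall p\in W,\ x\in\Omega_p;\tag{4}$$

(ii′) *$Y$ is arbitrary and, with $x'=x$ allowed in the lower limit,*
$$\sigma\le\liminf_{\delta\downarrow0,\ \Omega_p\ni x'\to x}m_p(x',\delta)\qquad\forall p\in W,\ x\in\Omega_p.\tag{5}$$

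*Then $G$ is locally metrically regular around $(x_0,p_0)$ with modulus $1/\sigma$. More precisely, if $0<\mu<\min\{r,r\sigma/2\}$, then*
$$\operatorname{dist}(x,G(p))\le\frac1\sigma\operatorname{dist}(0,F(x,p))\tag{6}$$
*whenever $(x,p)\in B(x_0,r/2)\times W$ and $\operatorname{dist}(0,F(x,p))<\mu$.*

*Proof.* Fix $p\in W$, $u_0\in B(x_0,r/2)$, $v_0\in F_p(u_0)$ with $\|v_0\|<\mu$, and $t\in(2\mu/r,\sigma)$. It suffices to find $u\in G(p)$ with $t\|u-u_0\|\le\|v_0\|$. Letting $t\uparrow\sigma$ and taking the infimum over $v_0$ then gives (6) at $x=u_0$.

For $n\ge1$ put $\eta_n=4^{-n}$. Apply Lemma 1 to $f(x,y)=\|y\|$ on $\operatorname{gph}F_p$, with the norm $\max\{t\|x\|,\eta_n\|y\|\}$ and the starting point $(u_{n-1},v_{n-1})$. The resulting point $(u_n,v_n)$ satisfies (2) with $\Phi=F_p$ and $\eta=\eta_n$, and
$$t\|u_n-u_{n-1}\|\le\|v_{n-1}\|-\|v_n\|.$$
Hence $\|v_n\|<r$, the sequence $(u_n)$ converges to some $u$, and $t\|u_n-u_0\|\le\|v_0\|<tr/2$. Thus $u$ satisfies the required bound, and $u$ and all $u_n$ lie in $B(x_0,r)$.

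Suppose that $u\notin G(p)$. Since $G(p)$ is closed, for large $n$ we have $u_n\in\Omega_p$, and so $v_n\ne0$. Lemma 2 gives $m_p(u_n,2\eta_nr)\le t<\sigma$, which contradicts (ii′).

Under (ii), let $v$ be a cluster point of $(v_n)$. Then $v\in F_p(u)$, so $v\ne0$. Passing to the limit in (2) gives $\|v\|\le\|y\|+t\|x-u\|$ on $\operatorname{gph}F_p$. Lemma 2 therefore applies at $(u,v)$ for every $\eta\in(0,1/2)$. It gives $m_p(u,2\eta r)\le t<\sigma$, which contradicts (4). ∎

**Remark 4.** The proof in [8] uses the Clarke–Rockafellar subdifferential, its sum rule and the subdifferential of the norm. It then needs three separate estimates [8, (25)–(33)] to bound $\|x^*\|$ and to verify membership in $J_\delta$ and $\Pi_\delta$. Here all three facts are read off from the box $C$.

Applying Ekeland's principle on the graph with a weighted norm is standard [8, 9, 12], and the maximum norm used here appears in [9]. Separating descent directions from a tangent cone is the classical idea of Dubovitskii and Milyutin [13]. The simplification comes from choosing the box so that separation gives exactly (3).

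Condition (4), with no restriction on $Y$, is the hypothesis printed in [8, Theorem 3]. The next result shows that our restriction is necessary.

**Theorem 5.** *Let $Y$ be any infinite-dimensional Banach space. Take $X=P=\mathbb R$, $x_0=p_0=0$, $r=1$, $W=[-1,1]$ and $\sigma=1/4$. There is a nonempty-valued $F$ with $0\in F(0,0)$ that satisfies* (i) *and (4), but for which $G$ is not locally metrically regular around $(0,0)$ with any modulus.*

*Proof.* By Riesz's lemma there are unit vectors $e_0,e_1,\ldots$ in $Y$ at mutual distances at least $1/2$. Let $\operatorname{gph}F_p$ be the union of the line and the rays
$$R_0=\{(x,\sigma(x+2)e_0)\mid x\in\mathbb R\},\qquad R_n=\{(x,\sigma(x+|p|+1/n)e_n)\mid x\ge1/n\}\quad(n\ge1),$$
together with the point $(0,0)$ when $p=0$. The sets $R_n$ are closed and pairwise disjoint.

Suppose that points $(x_k,y_k)$ on distinct rays converge to $(x,y)$. Then $y=0$, since otherwise the separated vectors $y_k/\|y_k\|$ would converge. This forces $x=p=0$. Hence (i) holds, and near each of its points with $y\neq0$ the graph coincides with a single $R_n$.

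To check (4), fix $p\in W$ and $x\in\Omega_p$, and let $d=\operatorname{dist}(0,F_p(x))>0$. A ray has its endpoint over $x$ only if $x=1/n$. In that case $d\le\sigma(x+|p|)$, whereas the endpoint has $\|y\|=\sigma(2x+|p|)\ge d+\sigma x$.

So for small $\delta$ and every $y\in\Pi_\delta(0;F_p(x))$, the graph near $(x,y)$ is a straight line. Its direction is $(1,\sigma e_n)$, where $e_n=y/\|y\|$, and both vectors $\pm(1,\sigma e_n)$ are Clarke tangents. If $y^*\in J_\delta(y)$ and $x^*\in D_c^*F_p(x,y)(y^*)$, it follows that
$$x^*=\sigma\langle y^*,e_n\rangle\ge\sigma(1-\delta/d).$$
This proves (4).

Finally, $G(p)=\{-2\}$ for $p>0$. Along $x=p\downarrow0$ we therefore have $\operatorname{dist}(x,G(p))>2$, while $\operatorname{dist}(0,F(x,p))\le2\sigma p\to0$. ∎

**Remark 6.** The gap in [8] occurs at formula (33). There $\eta$ is chosen after $\delta$, but the Ekeland point depends on $\eta$, so it can move as $\delta\downarrow0$. That argument proves (6) under the uniform condition
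$$\sigma\le\lim_{\delta\downarrow0}\ \inf_{x\in\Omega_p}m_p(x,\delta)\qquad\forall p\in W.\tag{7}$$
The printed hypothesis also has a redundant quantifier over $\delta>0$. If it is read as requiring $m_p(x,\delta)\ge\sigma$ for every $\delta$, then it implies (7). Since (7) implies (5), Theorem 3 covers both of these readings in all Banach spaces.

Condition (5) is strictly weaker than (7). For $X=\mathbb R$, $x_0=0$ and $F(x,p)=\{(x,0)\}$ in the Euclidean plane, we have $m_p(x,\delta)\ge1-\delta/|x|$, so (5) holds with $\sigma=1$. But $y^*=(0,1)$ gives $m_p(x,\delta)=0$ when $0<|x|\le\min\{\delta,r\}$, so (7) fails. The use of nearby points in (5) is in the spirit of the lower semicontinuous envelopes of [5].

The stability properties considered in [8, Theorems 5, 7 and 9] follow from (6) with no further variational argument.

**Corollary 7.** *Let the assumptions of Theorem 3 hold.*

(a) *If $F$ is lower semicontinuous at $(x_0,p_0)$, then (6) holds on a neighborhood of $(x_0,p_0)$.*

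(b) *Suppose that $P$ lies in a normed space and that, for some $l>0$,*
$$F(x,p')\cap B(0,r)\subset F(x,p)+B(0,l\|p'-p\|)\qquad\forall x\in B(x_0,r),\ p,p'\in W.$$
*Then $G$ is Lipschitz-like: $\operatorname{dist}(x,G(p))\le(l/\sigma)\|p'-p\|$ for all $p,p'$ near $p_0$ and all $x\in G(p')\cap B(x_0,r/2)$.*

(c) *If $F(x,\cdot)$ is lower semicontinuous on $W$ for each $x\in B(x_0,r)$, then $p\mapsto G(p)\cap\operatorname{int}B(x_0,r)$ is nonempty-valued and lower semicontinuous near $p_0$.*

*Proof.* In (a), $\operatorname{dist}(0,F(x,p))<\mu$ near $(x_0,p_0)$. In (b), $\operatorname{dist}(0,F(x,p))\le l\|p'-p\|<\mu$ for $p,p'$ near $p_0$. In both cases (6) applies.

For (c), let $p\in\operatorname{int}W$ and $x\in G(p)\cap\operatorname{int}B(x_0,r)$. Decreasing $r$ cannot decrease the infima in (4) and (5), so Theorem 3 applies with center $(x,p)$ and a smaller radius. As $p'\to p$, we have $\operatorname{dist}(0,F(x,p'))\to0$ and hence $\operatorname{dist}(x,G(p'))\to0$. This gives lower semicontinuity. The case $(x,p)=(x_0,p_0)$ gives nonemptiness. ∎
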